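\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mbar}{\overline{m}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bsupp}{bsupp}
\DeclareMathOperator{\argmax}{arg\,max}

\begin{document}
\title{Block-sparse Recovery with an Inaccurate Prior:\\ A Sharp Relative Entropy Bound on the Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted $\ell_{1,2}$ minimization can exploit a prior on the block support of a signal, but this prior is seldom known exactly. The available robustness theorem for the optimal weights describes how they move under a small perturbation of the prior. We bound the number of Gaussian measurements that are lost under a perturbation of any size. Suppose that the weights of $q$ blocks of size $k$ are designed for a product law $Q$, while the support follows an arbitrary, possibly dependent, law $P$. We show that their expected statistical dimension exceeds that of every convex regularizer, evaluated at the worst signal on each support, by at most $\kappa_k\KL(P\|Q)+3\kappa_k\log(3q)$. The constant $\kappa_k$ is explicit. It equals $2$ for $k\le3$, lies within $1/2$ of $k/2$ otherwise, and is the best possible factor of the relative entropy for every $k$. For independent blocks, we deduce that learning the regularizer from $N$ past supports costs $(\kappa_k/2+o(1))\,q/N$ extra measurements in the minimax sense when $1\ll N\ll q/\log q$.
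\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{lock-sparse} recovery is the task of finding a vector $\bm{x}\in\R^n$ from $m<n$ linear measurements when only a few of its blocks are non-zero. We fix a partition of the coordinates into $q$ blocks of sizes $k_1,\dots,k_q$, write $\bm{x}_b$ for the $b$th block, and set $\bsupp(\bm{x}):=\{b:\bm{x}_b\ne\bm{0}\}$. A regularizer is any convex function $f:\R^n\to\R$. It defines the program
\begin{equation}\label{eq.program}
\min_{\bm{z}\in\R^n}f(\bm{z})\quad\text{s.t.}\quad\bm{Az}=\bm{Ax}.
\end{equation}
When $\bm{A}\in\R^{m\times n}$ has i.i.d.\ standard normal entries, the number of measurements that \eqref{eq.program} requires is the statistical dimension $\delta(\D(f,\bm{x}))$ of the descent cone of $f$ at $\bm{x}$ (see \cite{almt} and Appendix \ref{app.prelim}). Prior knowledge usually enters through the weights in $\|\bm{z}\|_{1,2,\bm{w}}:=\sum_bw_b\|\bm{z}_b\|_2$. Daei, Haddadi and Amini \cite{source} consider two forms of such knowledge.
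\begin{itemize}
\item Model 1: the probabilities $p_b:=\mathbb{P}(b\in\bsupp(\bm{x}))$ are given.
\item Model 2: the blocks have equal size and are partitioned into sets $\mathcal{P}_1,\dots,\mathcal{P}_L$, and the expected fraction $\alpha_i$ of non-zero blocks in each $\mathcal{P}_i$ is given.
\end{itemize}
By minimizing an upper bound on the expected statistical dimension, they arrive at the weight $h_{k_b}(p_b)$ in Model 1, and at $h_k(\alpha_i)$ for the blocks of $\mathcal{P}_i$ in Model 2. Here, $w=h_k(p)$ solves
\begin{equation}\label{eq.h}
p\,w=(1-p)\,\E(\chi_k-w)_+,
\end{equation}
and $\chi_k$ is the length of a standard normal vector in $\R^k$. Their robustness result \cite[Theorem 1]{source} has the form
\begin{equation}\label{eq.old}
|h_k(p)-h_k(p')|\le C(k,p)\,|p-p'|,
\end{equation}
from which they conclude that the weights tolerate small errors in probabilities above roughly $1/10$.

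This leaves open how many measurements an error in the prior costs. It also gives little information on small probabilities, which are typical of sparse signals, and none on a wrong assumption of independence. In this work, we show that one relative entropy controls all of these effects, and we find the best constant with which it does so.

\subsection{Related works}
The choice of weights from prior information is studied for $\ell_1$ minimization in \cite{khaj,misra,flinth,diaz}; equation \eqref{eq.h} with $k=1$ appears in \cite{diaz}. The works closest to ours are \cite{source} and its companion \cite{companion}. The latter treats a deterministic model in which the number of non-zero blocks in each $\mathcal{P}_i$ is known, and also states \eqref{eq.old}. Sufficient conditions for recovery with partly wrong support estimates are given in \cite{fried,needell}. These results do not compare the sample complexity under a wrong prior with the best one attainable under the true prior.

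Optimality among general regularizers is investigated in \cite{tgv} through criteria based on the restricted isometry property. Regularizers for an uncertain data distribution are designed in \cite{leong}, with an objective other than the number of measurements. In \cite{huang}, a code length for the supports is used to build a non-convex penalty. Our argument runs in the opposite direction, and extracts an analogue of a code from a given convex penalty.

Two ideas in the proofs are borrowed from other areas. The first is mixability of a loss \cite{vovk}, with its description by a ratio of curvatures \cite{erven12} and its link to exponential moment inequalities \cite{erven15}. In that language, $1/\kappa_k$ is the mixability constant of the cost of one block. The second is the successive maximization of coordinates, as in Edmonds' greedy algorithm \cite{edmonds} and in lexicographic differentiation \cite{nesterov}.

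\subsection{Contributions}
\begin{enumerate}
\item \textit{Global robustness of the weights.} We replace \eqref{eq.old} with bounds that hold for all $p,p'\in(0,1]$ and have the best constants (Proposition \ref{prop.weights}).
\item \textit{Robustness of the number of measurements.} We prove a Kraft-type inequality for all convex regularizers (Proposition \ref{prop.kraft}). It yields our main result: each nat of relative entropy between the true and the assumed law costs at most $\kappa_k$ measurements, up to a logarithmic term (Theorem \ref{thm.main}). No choice of regularizer achieves a smaller factor (Theorem \ref{thm.sharp}).
\item \textit{The cost of learning the prior.} We determine the minimax cost of learning a regularizer from past supports, including its leading constant (Theorem \ref{thm.learn}).
\end{enumerate}

\subsection{Application (Priors estimated from past supports)}\label{sec.app}
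In direction of arrival estimation, which motivates \cite{source}, a block corresponds to an angle and the prior is compiled from earlier scans. Suppose that block $b$ was active in $X_b$ out of $N$ scans. A natural estimate of $p_b$ is
\begin{equation}\label{eq.addone}
p_b'=\frac{X_b+1}{N+2}.
\end{equation}
Many angles are rarely or never occupied. For them, $p_b$ is small and $p_b'$ may be wrong by a large factor, so a perturbation bound does not apply. For Gaussian measurements, Theorem \ref{thm.learn} gives a guarantee for \eqref{eq.addone} with no lower bound on the $p_b$.

\textit{Notation}. Signals are real and logarithms are natural. We write $[q]:=\{1,\dots,q\}$ and $a_+:=\max\{a,0\}$, and $\bm{g}$ is a standard normal vector in $\R^n$. A law is a probability distribution on the subsets $\B\subseteq[q]$. It is a product law if the events $\{b\in\B\}$ are independent, and $P_{\bm{p}}$ is the product law with marginals $\bm{p}$. Relative entropy is denoted by $\KL(P\|Q)$, and by $d(p\|p')$ for two Bernoulli distributions.

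\section{Main results}
For a regularizer $f$, a support $\B$ and a law $P$, define
\begin{equation}\label{eq.mbar}
\delta_f(\B):=\sup_{\bm{x}:\,\bsupp(\bm{x})=\B}\delta(\D(f,\bm{x})),\qquad\mbar_P(f):=\E_{\B\sim P}\,\delta_f(\B).
\end{equation}
The supremum expresses that the prior says nothing about the non-zero entries. For $f=\|\cdot\|_{1,2,\bm{w}}$ we write $\delta_{\bm{w}}(\B)$ and $\mbar_P(\bm{w})$. In this case the statistical dimension depends only on the support, so $\mbar_P(\bm{w})$ is exactly the expected number of measurements used in \cite{source,diaz}.

For $w\ge0$, let
\[
S_k(w):=\mathbb{P}(\chi_k>w),\qquad G_k(w):=\E(\chi_k-w)_+,\qquad\phi_k(w):=\E(\chi_k-w)_+^2,
\]
with the conventions $h_k(0):=\infty$ and $\phi_k(\infty):=0$. The constants in our results are
\begin{equation}\label{eq.kappa}
c_k(w):=\frac{2wG_k(w)\,\big(w+G_k(w)\big)}{G_k(w)+wS_k(w)},\qquad\kappa_k:=\sup_{w>0}c_k(w),\qquad\kappa:=\max_{b\in[q]}\kappa_{k_b}.
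\end{equation}
We begin with two propositions, one on the weights and one on general regularizers. All proofs are in the Appendix.

\begin{prop}\label{prop.weights}
Let $\mu_k:=\E\chi_k\le\sqrt{k}$. For all $p,p'\in(0,1]$,
\begin{equation}\label{eq.lip}
|h_k(p)-h_k(p')|\le\mu_k\Big|\log\frac{p}{p'}\Big|,\qquad|h_k(p)^2-h_k(p')^2|\le\kappa_k\Big|\log\frac{p}{p'}\Big|,
\end{equation}
and neither constant can be decreased. Moreover,
\begin{equation}\label{eq.kappabounds}
\max\Big\{2,\frac{k-1}{2}\Big\}\le\kappa_k\le\max\Big\{2,\frac{k+1}{2}\Big\}.
\end{equation}
In particular, $\kappa_1=\kappa_2=\kappa_3=2$.
\end{prop}

\begin{rem}(Prior work)
Since $h_k(p')\to\infty$ as $p'\to0$, no finite $C(k,p)$ satisfies \eqref{eq.old} for all $p'$. That bound must therefore be read locally, and \eqref{eq.lip} is a global substitute for it.
\end{rem}

The upper bound on $\delta_{\bm{w}}(\B)$ that underlies \eqref{eq.h} is
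\begin{equation}\label{eq.J}
J(\B,\bm{w}):=\sum_{b\in\B}(k_b+w_b^2)+\sum_{b\notin\B}\phi_{k_b}(w_b),\qquad\bm{w}\in[0,\infty]^q.
\end{equation}
A block that is active with probability $p$ and has weight $h_k(p)$ contributes on average
\[
H_k(p):=p\big(k+h_k(p)^2\big)+(1-p)\,\phi_k(h_k(p)),\qquad H_k(0):=0.
\]
Given a law $Q$ and a set $\B$ with $Q(\B)>0$, let $\pi_b(\B)$ be the conditional probability under $Q$ that block $b$ is active, given that the active blocks in $[b-1]$ are exactly $\B\cap[b-1]$. Put $w^Q_b(\B):=h_{k_b}(\pi_b(\B))$. For a product law these are the weights of \cite{source}, and they do not depend on $\B$.

\begin{prop}\label{prop.kraft}
For every law $Q$ and every regularizer $f$,
\begin{equation}\label{eq.kraft}
\E_{\B\sim Q}\exp\Big(\frac{J(\B,\bm{w}^Q(\B))-\delta_f(\B)}{\kappa}\Big)\le(3q)^3.
\end{equation}
Consequently,
\begin{equation}\label{eq.entropy}
\mbar_Q(f)\ge\sum_{b=1}^q\E_{\B\sim Q}\,H_{k_b}(\pi_b(\B))-3\kappa\log(3q).
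\end{equation}
\end{prop}

Like Kraft's inequality for code lengths, \eqref{eq.kraft} says that a regularizer can make large savings only on a family of supports of exponentially small probability. Our main theorem follows from it by a change of measure.

\begin{thm}\label{thm.main}
Let $\bm{p}'\in(0,1)^q$ be the assumed probabilities, $Q:=P_{\bm{p}'}$, and $w_b':=h_{k_b}(p_b')$. For every true law $P$ and every regularizer $f$,
\begin{equation}\label{eq.main}
\mbar_P(\bm{w}')\le\mbar_P(f)+\kappa\KL(P\|Q)+3\kappa\log(3q).
\end{equation}
Moreover, for each $\varepsilon\in(0,1)$, a support $\B\sim P$ satisfies
\begin{equation}\label{eq.tail}
\delta_{\bm{w}'}(\B)\le\delta_f(\B)+\kappa\log\frac{P(\B)}{Q(\B)}+\kappa\log\frac{(3q)^3}{\varepsilon}
\end{equation}
with probability at least $1-\varepsilon$.
\end{thm}

\begin{rem}
The competitor $f$ may be designed with full knowledge of $P$, and need not be a norm or separate over the blocks. If $P$ has marginals $\bm{p}$, then
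\[
\KL(P\|Q)=\sum_{b=1}^qd(p_b\|p_b')+\KL(P\|P_{\bm{p}}).
\]
The first term accounts for wrong marginals and the second for ignored dependence.
\end{rem}

Models 1 and 2 do not specify the dependence between blocks. In the worst case over this dependence, only the first term remains.

\begin{cor}\label{cor.models}
Let $\mathcal{F}$ be the set of all laws that satisfy Model 1 with parameter $\bm{p}$, and let $\bm{w}'$ be as in Theorem \ref{thm.main}. Then,
\[
\sup_{P\in\mathcal{F}}\mbar_P(\bm{w}')\le\inf_f\sup_{P\in\mathcal{F}}\mbar_P(f)+\kappa\sum_{b=1}^qd(p_b\|p_b')+3\kappa\log(3q).
\]
The same holds for Model 2 with true fractions $\alpha_i$ and assumed fractions $\alpha_i'\in(0,1)$, if we set $p_b=\alpha_i$ and $p_b'=\alpha_i'$ for $b\in\mathcal{P}_i$.
\end{cor}

The next theorem shows that the factor of $\KL(P\|Q)$ in \eqref{eq.main} cannot be lowered. This remains so if the logarithmic term is relaxed to $o(q)$ and the weighted norm is replaced by any other regularizer.

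\begin{thm}\label{thm.sharp}
Let all blocks have size $k$ and let $0\le\kappa'<\kappa_k$. There exist $p_0\in(0,1)$ and $\gamma>0$ with the following property. For every $q$ and every regularizer $f_0$, there are a product law $P$ and positive weights $\bm{w}$ such that
\[
\mbar_P(f_0)\ge\mbar_P(\bm{w})+\kappa'\KL(P\|Q)+\gamma q-3\kappa_k\log(3q),
\]
where $Q$ is the product law with all marginals equal to $p_0$.
\end{thm}

We now return to Section \ref{sec.app}. A learning rule maps $N$ independent supports drawn from $P_{\bm{p}}$ to a regularizer $\hat f$. Its cost is
\[
\sup_{\bm{p}\in[0,1]^q}\Big(\E\,\mbar_{P_{\bm{p}}}(\hat f)-\inf_f\mbar_{P_{\bm{p}}}(f)\Big),
\]
where the expectation is over the $N$ supports. Let $R_{N,q}$ be the infimum of this cost over all rules.

\begin{thm}\label{thm.learn}
For all $N$ and $q$, the weights $h_{k_b}(p_b')$ with $p_b'$ from \eqref{eq.addone} have cost at most
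\begin{equation}\label{eq.learnfinite}
\frac{\kappa q}{N+1}+3\kappa\log(3q).
\end{equation}
If all blocks have a fixed size $k$, $N\to\infty$ and $N\log(3q)/q\to0$, then
\begin{equation}\label{eq.learn}
R_{N,q}=\Big(\frac{\kappa_k}{2}+o(1)\Big)\frac{q}{N},
\end{equation}
and a rule that outputs weighted $\ell_{1,2}$ norms attains \eqref{eq.learn}. For $k\le3$, the minimax cost is thus $(1+o(1))\,q/N$.
\end{thm}

\begin{rem}
We do not claim that the additive term $3\kappa\log(3q)$ in Theorem \ref{thm.main} is optimal. It arises from the scale of the subdifferential, which may change from one support to another.
\end{rem}

\section{Examples}
We evaluate the bounds in three situations, with block sizes at most three so that $\kappa=2$. These are calculations, not simulations.

In the first example, the blocks are independent with $0<p_b\le1/4$, and every probability is misjudged by up to a factor of two. Then $d(p_b\|p_b')\le(p_b-p_b')^2/(p_b'(1-p_b'))\le p_b$. By Theorem \ref{thm.main}, the loss is at most $2\sum_bp_b+6\log(3q)$. Apart from the logarithm, this is two measurements per expected active block, however small the $p_b$ are.

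In the second example, there are $q=10^5$ independent blocks of size two, and the prior is estimated from $N=99$ past supports. By \eqref{eq.learnfinite}, the learned weights need on average at most $2076$ more measurements than any regularizer designed with knowledge of $\bm{p}$. The ambient dimension is $200{,}000$.

In the third example, each $\mathcal{P}_i$ contains exactly $\alpha_iq_i$ active blocks, where $q_i:=|\mathcal{P}_i|$, as in \cite{companion}. Let $P$ be uniform on such supports, and let the weights be computed from fractions $\alpha_i'$. The standard estimate of binomial coefficients \cite[Ch.~11]{cover} gives $\KL(P\|Q)\le\sum_i\big(q_id(\alpha_i\|\alpha_i')+\log(q_i+1)\big)$. Hence the loss is at most $2\sum_iq_id(\alpha_i\|\alpha_i')+(2L+6)\log(3q)$.

\appendix
\subsection{Preliminaries}\label{app.prelim}
\textit{Descent cone}: This is the convex cone
\[
\D(f,\bm{x}):=\{\bm{z}:f(\bm{x}+\tau\bm{z})\le f(\bm{x})\text{ for some }\tau>0\}.
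\]
If $\nu$ is a seminorm and $\nu(\bm{x})>0$, the polar of its descent cone is \cite[Cor.~23.7.1]{rock}
\begin{equation}\label{eq.polar}
\D(\nu,\bm{x})^\circ=\bigcup_{t\ge0}t\,\partial\nu(\bm{x}).
\end{equation}

\textit{Statistical dimension}: For a convex cone $\mathcal{C}$, it is $\delta(\mathcal{C}):=\E\dist^2(\bm{g},\mathcal{C}^\circ)$. It is monotone under inclusion, invariant under orthogonal maps, and equal to the dimension on subspaces. By \cite[Theorem II]{almt}, program \eqref{eq.program} recovers $\bm{x}$ with probability at least $1-\eta$ if $m\ge\delta(\D(f,\bm{x}))+\sqrt{8n\log(4/\eta)}$, and with probability at most $\eta$ if $m\le\delta(\D(f,\bm{x}))-\sqrt{8n\log(4/\eta)}$.

\textit{Weighted norms}: Let $\bm{w}\in[0,\infty)^q$ have $w_b>0$ for some $b\in\B$. Let $\bm{x}$ have support $\B$, and put $\bm{u}_b:=\bm{x}_b/\|\bm{x}_b\|_2$ for $b\in\B$. The subdifferential of $\|\cdot\|_{1,2,\bm{w}}$ at $\bm{x}$ is
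\begin{equation}\label{eq.Omega}
\Omega:=\{\bm{y}:\ \bm{y}_b=w_b\bm{u}_b\text{ for }b\in\B,\ \ \|\bm{y}_b\|_2\le w_b\text{ for }b\notin\B\}.
\end{equation}
For $t\ge0$, let
\begin{equation}\label{eq.F}
F(\bm{y},t):=\dist^2(\bm{y},t\Omega)=\sum_{b\in\B}\|\bm{y}_b-tw_b\bm{u}_b\|_2^2+\sum_{b\notin\B}(\|\bm{y}_b\|_2-tw_b)_+^2.
\end{equation}
Then $\delta_{\bm{w}}(\B)=\E\min_{t\ge0}F(\bm{g},t)$ by \eqref{eq.polar}, and $\E F(\bm{g},t)=J(\B,t\bm{w})$. Taking $t=1$ gives the bound used in \cite{source,diaz}:
\begin{equation}\label{eq.upper}
\delta_{\bm{w}}(\B)\le J(\B,\bm{w}).
\end{equation}
For positive weights, \eqref{eq.upper} also holds at $\B=\emptyset$, where the descent cone is $\{\bm{0}\}$.

Below, we drop the index $k$ from $\chi,S,G,\phi,h,H,c,\mu$ when a single block size is involved.

\subsection{Proof of Proposition \ref{prop.weights}}
\begin{proof}
Let $\rho(u)\propto u^{k-1}e^{-u^2/2}$ be the density of $\chi$, so that $S'=-\rho$, $G'=-S$ and $\phi'=-2G$. Equation \eqref{eq.h} reads $p=G/(w+G)$, whence $dp/dw=-(G+wS)/(w+G)^2<0$. Thus $h$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. Put $\beta(w):=G(w)/S(w)=\E[\chi-w\mid\chi>w]$. Along $w=h(p)$,
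\begin{equation}\label{eq.deriv}
-\frac{dw}{d\log p}=\frac{G(w+G)}{G+wS}=\beta\,\frac{w+G}{w+\beta}\le\beta,\qquad-\frac{d(w^2)}{d\log p}=c(w)\le2w\beta.
\end{equation}
The second identity proves the second bound in \eqref{eq.lip} and its optimality. Since $\rho$ is log-concave, so is $S$, and $S(0)=1$ gives $S(w+u)\le S(w)S(u)$. Integrating over $u\ge0$ yields $\beta\le\mu$. This proves the first bound. It is optimal because $-dw/d\log p\to\mu$ as $w\to0$.

We turn to \eqref{eq.kappabounds}. As $w\to\infty$, l'H\^opital's rule gives $S\sim\rho/w$ and $G\sim\rho/w^2$. Hence $w\beta\to1$ and $c(w)\to2$, so $\kappa_k\ge2$. At $w=h(1/2)$ we have $G=w$, and therefore
\[
c(w)=\frac{(w+G)^3}{2(G+wS)}=\frac{(\E\max\{\chi,w\})^3}{2\,\E[\chi1_{\{\chi>w\}}]}\ge\frac{\mu^2}{2}\ge\frac{k-1}{2}.
\]
The last step is $\operatorname{Var}\chi\le1$, which follows from the Gaussian Poincar\'e inequality.

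For the upper bound, it suffices by \eqref{eq.deriv} to show that $\sup_ww\beta(w)\le\max\{1,(k+1)/4\}$. Suppose that the supremum exceeds $1$. Since $w\beta$ has limits $0$ and $1$ at the ends of $(0,\infty)$, the supremum is attained at a critical point $w$. Put $y:=w\rho(w)/S(w)$. As $\beta'=\beta\rho/S-1$, criticality means $w=(1+y)\beta$. Integrating $(u\rho)'=(k-u^2)\rho$ over $[w,\infty)$ gives $\E[\chi^2\mid\chi>w]=k+y$. By Jensen's inequality, $(2+y)^2\beta^2=(w+\beta)^2\le k+y$. Hence
\[
w\beta=(1+y)\beta^2\le\frac{k+(k+1)y+y^2}{4+4y+y^2}\le\max\Big\{1,\frac{k+1}{4}\Big\},
\]
where the last step compares the coefficients of $1$, $y$ and $y^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.kraft}}
Call a map $\B\mapsto\bm{w}(\B)\in[0,\infty]^q$ \emph{causal} if each $w_b(\B)$ depends only on $\B\cap[b-1]$. Causal maps play the role of prefix codes. Lemma \ref{lem.causal} proves the Kraft-type inequality for them, Lemma \ref{lem.greedy} extracts causal maps from a regularizer, and Lemma \ref{lem.gap} passes from the statistical dimension to $J$.

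\begin{lem}\label{lem.causal}
For every law $Q$ and every causal map $\bm{w}(\cdot)$,
\[
\E_{\B\sim Q}\exp\Big(\frac{J(\B,\bm{w}^Q(\B))-J(\B,\bm{w}(\B))}{\kappa}\Big)\le1.
\]
\end{lem}
\begin{proof}
Consider first one block. Let $p\in(0,1)$, $a:=h(p)$, and
\[
\Psi(w):=p\,e^{(a^2-w^2)/\kappa}+(1-p)\,e^{(\phi(a)-\phi(w))/\kappa}.
\]
For $w>0$, the derivative $\Psi'(w)$ has the sign of
\[
\zeta(w):=\log\frac{(1-p)G(w)}{pw}+\frac{w^2-\phi(w)-a^2+\phi(a)}{\kappa}.
\]
We have $\zeta(a)=0$ by \eqref{eq.h}, and
\[
\zeta'(w)=-\frac{G+wS}{wG}+\frac{2(w+G)}{\kappa}=\frac{G+wS}{wG}\Big(\frac{c(w)}{\kappa}-1\Big)\le0.
\]
So $\Psi(w)\le\Psi(a)=1$ for all $w\in[0,\infty]$.

The exponential in the lemma is a product of $q$ factors, the $b$th of which is determined by $\B\cap[b]$. Condition on $\B\cap[b-1]$, which fixes $\pi_b$ and $w_b$. If $0<\pi_b<1$, the $b$th factor has conditional mean $\Psi(w_b)\le1$, with $p=\pi_b$. If $\pi_b=1$ or $\pi_b=0$, the factor equals $e^{-w_b^2/\kappa}$ or $e^{-\phi(w_b)/\kappa}$, respectively, and is again at most $1$. Integrating out the factors in the order $q,q-1,\dots,1$ proves the claim.
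\end{proof}

\begin{lem}\label{lem.greedy}
For every regularizer $f$, there are numbers $M_1,\dots,M_q\in[0,\infty)$ and causal maps $\bm{w}^1,\dots,\bm{w}^q$, with $w^r_b(\B)\le M_b$ and $w^r_r(\B)=M_r$, such that:
\begin{enumerate}
\item[(i)] if $M_b=0$ for all $b\in\B$, then $\delta_f(\B)\ge\sum_{b:M_b=0}k_b$;
\item[(ii)] if $r\in\B$ and $M_r>0$, then $\delta_f(\B)\ge\delta_{\bm{w}^r(\B)}(\B)$.
\end{enumerate}
\end{lem}
\begin{proof}
\textit{Step 1: reduction to a seminorm.} Let $\mathcal{O}$ be the compact group of orthogonal maps that act separately on the blocks. The set
\[
\mathcal{U}:=\Big\{\bm{z}:\max_{\bm{R}\in\mathcal{O}}f(\bm{Rz})\le f(\bm{0})+1\Big\}
\]
is closed, convex and $\mathcal{O}$-invariant, and has $\bm{0}$ in its interior. It is therefore the unit ball of an $\mathcal{O}$-invariant seminorm $\nu$. We claim that
\begin{equation}\label{eq.reduce}
\delta(\D(\nu,\bm{x}))\le\delta_f(\bsupp(\bm{x}))\qquad\text{whenever }\nu(\bm{x})>0.
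\end{equation}
By scaling, assume $\nu(\bm{x})=1$. Then $\bm{x}$ lies on the boundary of $\mathcal{U}$, so $f(\bm{Rx})=f(\bm{0})+1$ for some $\bm{R}\in\mathcal{O}$. If $\nu(\bm{x}+\tau\bm{z})\le1$, then $f(\bm{Rx}+\tau\bm{Rz})\le f(\bm{0})+1=f(\bm{Rx})$. Thus $\bm{R}\D(\nu,\bm{x})\subseteq\D(f,\bm{Rx})$. Since $\bm{R}$ preserves supports, \eqref{eq.reduce} follows.

The set $\mathcal{Y}:=\partial\nu(\bm{0})$ is compact and $\mathcal{O}$-invariant. Hence
\begin{equation}\label{eq.K}
\nu(\bm{x})=\max_{\bm{y}\in\mathcal{Y}}\langle\bm{x},\bm{y}\rangle=\max_{\bm{v}\in\K}\sum_{b=1}^qv_b\|\bm{x}_b\|_2,\qquad\K:=\{(\|\bm{y}_1\|_2,\dots,\|\bm{y}_q\|_2):\bm{y}\in\mathcal{Y}\}.
\end{equation}
Set $M_b:=\max_{\bm{v}\in\K}v_b$, and let $\mathcal{Z}$ be the subspace spanned by the blocks with $M_b=0$. Then $\mathcal{Z}\subseteq\mathcal{U}$, so the convex function $f$ is bounded above on $\mathcal{Z}$, and is therefore constant there. Thus $\mathcal{Z}\subseteq\D(f,\bm{x})$ for $\bm{x}\in\mathcal{Z}$, which proves (i).

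\textit{Step 2: the causal maps.} Given $r$ and any $\B$, start from $\K_0:=\{\bm{v}\in\K:v_r=M_r\}$. For $b=1,\dots,q$, put
\[
w^r_b(\B):=\max_{\bm{v}\in\K_{b-1}}v_b,\qquad
\K_b:=\begin{cases}\{\bm{v}\in\K_{b-1}:v_b=w^r_b(\B)\},&b\in\B,\\ \K_{b-1},&b\notin\B.\end{cases}
\]
These sets are non-empty and compact. The map $\bm{w}^r$ is causal, with $w^r_b\le M_b$ and $w^r_r=M_r$. Now fix $r\in\B$ with $M_r>0$, and write $\bm{w}:=\bm{w}^r(\B)$. By construction,
\begin{equation}\label{eq.face}
\bm{v}\in\K_q\quad\Longrightarrow\quad v_b=w_b\ \text{ for }b\in\B,\qquad v_b\le w_b\ \text{ for }b\notin\B.
\end{equation}

\textit{Step 3: a signal whose subdifferential is close to $\K_q$.} We use the following fact. Let $\mathcal{A}$ be compact, let $\ell,\ell'$ be linear functions, and put $\mathcal{A}':=\argmax_{\mathcal{A}}\ell$. If an open set contains $\argmax_{\mathcal{A}'}\ell'$, then it contains $\argmax_{\mathcal{A}}(\ell+s\ell')$ for all small $s>0$. Indeed, let $\bm{v}_s$ maximize $\ell+s\ell'$ on $\mathcal{A}$. Comparison with the points of $\mathcal{A}'$ gives $\ell'(\bm{v}_s)\ge\max_{\mathcal{A}'}\ell'$. Every limit point of $\bm{v}_s$ as $s\to0$ lies in $\mathcal{A}'$, and hence in $\argmax_{\mathcal{A}'}\ell'$. Compactness gives the fact.

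Fix $0<\varepsilon<M_r$. The set $\K_q$ arises from $\K$ by maximizing the coordinates in $\B$ one after another, beginning with $r$. Apply the fact to these maximizations, working from the last to the first, with the open $\varepsilon$-neighborhood of $\K_q$ as the open set. This produces $\bm{a}\in\R^q$, positive on $\B$ and zero elsewhere, such that every maximizer of $\langle\bm{a},\cdot\rangle$ on $\K$ is within distance $\varepsilon$ of $\K_q$. Choose unit vectors $\bm{u}_b\in\R^{k_b}$ for all $b$, and set $\bm{x}_b:=a_b\bm{u}_b$. Then $\bsupp(\bm{x})=\B$ and $\nu(\bm{x})\ge a_rM_r>0$.

\textit{Step 4: comparison of the cones.} Let $\bm{y}\in\partial\nu(\bm{x})$, that is, $\bm{y}\in\mathcal{Y}$ and $\langle\bm{x},\bm{y}\rangle=\nu(\bm{x})$. With $v_b:=\|\bm{y}_b\|_2$, \eqref{eq.K} gives $\nu(\bm{x})=\langle\bm{x},\bm{y}\rangle\le\langle\bm{a},\bm{v}\rangle\le\nu(\bm{x})$. So $\bm{y}_b=v_b\bm{u}_b$ for $b\in\B$, and $\|\bm{v}-\bm{v}^*\|_2<\varepsilon$ for some $\bm{v}^*\in\K_q$. Rescale each $\bm{y}_b$ to length $v_b^*$, using the direction $\bm{u}_b$ if $\bm{y}_b=\bm{0}$. By \eqref{eq.face}, the resulting vector $\bm{y}^*$ belongs to the set $\Omega$ of \eqref{eq.Omega}. Furthermore, $\|\bm{y}-\bm{y}^*\|_2<\varepsilon$ and $\|\bm{y}\|_2>M_r-\varepsilon$.

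By \eqref{eq.polar}, the projection of $\bm{g}$ onto $\D(\nu,\bm{x})^\circ$ is $t\bm{y}$ for such a $\bm{y}$, with $t\|\bm{y}\|_2\le\|\bm{g}\|_2$. Therefore,
\[
\dist(\bm{g},t\Omega)\le\|\bm{g}-t\bm{y}^*\|_2\le\dist(\bm{g},\D(\nu,\bm{x})^\circ)+\frac{\varepsilon\|\bm{g}\|_2}{M_r-\varepsilon}.
\]
Taking $L^2$ norms and using \eqref{eq.reduce}, we get $\sqrt{\delta_{\bm{w}}(\B)}\le\sqrt{\delta_f(\B)}+\varepsilon\sqrt{n}/(M_r-\varepsilon)$. Letting $\varepsilon\to0$ proves (ii).
\end{proof}

The general error estimate \cite[Theorem 4.3]{almt} deteriorates with the ratios of the weights, over which we have no control. We use the standard Gaussian rotation argument to obtain a bound that is uniform in $\bm{w}$.

\begin{lem}\label{lem.gap}
If $\bm{w}\in[0,\infty)^q$ and $w_b>0$ for some $b\in\B$, then $\min_{t\ge0}J(\B,t\bm{w})\le\delta_{\bm{w}}(\B)+2$.
\end{lem}
\begin{proof}
For $F$ in \eqref{eq.F}, the function $-\frac12\partial_tF$ equals
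\[
\psi(\bm{y},t):=\sum_{b\in\B}w_b\big(\langle\bm{y}_b,\bm{u}_b\rangle-tw_b\big)+\sum_{b\notin\B}w_b\big(\|\bm{y}_b\|_2-tw_b\big)_+.
\]
As a function of $t\in\R$, this is a continuous decreasing bijection onto $\R$. The minimizer $T(\bm{y})$ of $F(\bm{y},\cdot)$ on $[0,\infty)$ is the positive part of its root. If $\|\tilde{\bm{y}}_b-\bm{y}_b\|_2\le sw_b$ for all $b$, then $\psi(\tilde{\bm{y}},t+s)\le\psi(\bm{y},t)$. By symmetry,
\begin{equation}\label{eq.Tlip}
\|\tilde{\bm{y}}_b-\bm{y}_b\|_2\le sw_b\ \text{ for all }b\quad\Longrightarrow\quad|T(\tilde{\bm{y}})-T(\bm{y})|\le s.
\end{equation}
Since $T$ does not depend on the blocks with $w_b=0$, it is Lipschitz.

Let $\bm{g}'$ be an independent copy of $\bm{g}$. For $\theta\in[0,\pi/2]$, the vectors $\bm{y}:=\bm{g}\cos\theta+\bm{g}'\sin\theta$ and $\bm{z}:=-\bm{g}\sin\theta+\bm{g}'\cos\theta$ are independent and standard normal. Put $I(\theta):=\E F(\bm{y},T(\bm{g}))$. Then
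\[
I(0)=\delta_{\bm{w}}(\B),\qquad I(\pi/2)=\E J(\B,T(\bm{g})\bm{w})\ge\min_{t\ge0}J(\B,t\bm{w}).
\]
The gradient $\nabla_{\bm{y}}F$ is continuous and has linear growth, so we may differentiate under the expectation:
\[
I'(\theta)=\E\langle\bm{\Gamma}(\tau(\bm{z})),\bm{z}\rangle,\qquad\bm{\Gamma}(t):=\nabla_{\bm{y}}F(\bm{y},t),\qquad\tau(\bm{z}):=T(\bm{y}\cos\theta-\bm{z}\sin\theta).
\]
Condition on $\bm{y}$. The $b$th block of $\bm{\Gamma}(t)$ is $2(\bm{y}_b-tw_b\bm{u}_b)$ for $b\in\B$, and $2(\|\bm{y}_b\|_2-tw_b)_+\bm{y}_b/\|\bm{y}_b\|_2$ otherwise. Thus $\bm{\Gamma}$ is piecewise linear with finitely many pieces, and the $b$th block of $\bm{\Gamma}'$ has norm at most $2w_b$.

By Gaussian integration by parts, the conditional mean of $\langle\bm{\Gamma}(\tau(\bm{z})),\bm{z}\rangle$ is the mean divergence of the Lipschitz field $\bm{\Gamma}\circ\tau$. Where $\tau$ equals $0$ or a given breakpoint of $\bm{\Gamma}$, the field is constant, so its derivative vanishes almost everywhere on that set. At almost every other point, the divergence is $\langle\bm{\Gamma}'(\tau(\bm{z})),\nabla\tau(\bm{z})\rangle$. This is the derivative of $\tau$ in the direction $\bm{\Gamma}'$, which is at most $2\sin\theta$ by \eqref{eq.Tlip}. Hence $I(\pi/2)-I(0)\le\int_0^{\pi/2}2\sin\theta\,d\theta=2$.
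\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.kraft}]
Take $M_b$ and $\bm{w}^r$ from Lemma \ref{lem.greedy}. By \eqref{eq.kappabounds}, $\kappa\ge2$ and $\kappa\ge k_b/3$ for all $b$, so $n\le3\kappa q$. For each $r$ with $M_r>0$, define the scales
\[
t_{r,j}:=\frac{1}{M_r}\sqrt{\frac{j\kappa}{q}},\qquad j=1,\dots,3q^2.
\]
They do not depend on $\B$, so each map $t_{r,j}\bm{w}^r(\cdot)$ is causal. Let $\bm{w}^0$ be the constant map with $w^0_b=0$ if $M_b=0$ and $w^0_b=\infty$ otherwise.

Fix $\B$. If $M_b=0$ for all $b\in\B$, then Lemma \ref{lem.greedy}(i) and $\phi_k(0)=k$ give $\delta_f(\B)\ge J(\B,\bm{w}^0)$.

Otherwise, let $r$ maximize $M_b$ over $b\in\B$, put $\bm{w}:=\bm{w}^r(\B)$, and let $t_*$ minimize $J(\B,t\bm{w})$. By the choice of $r$,
\[
M_r^2\le\sum_{b\in\B}w_b^2\le qM_r^2.
\]
Also, $t_*^2M_r^2\le J(\B,t_*\bm{w})\le J(\B,\bm{0})=n\le3\kappa q$. Hence there is a least $j\le3q^2$ with $t_{r,j}\ge t_*$, and it satisfies $t_{r,j}^2-t_*^2\le\kappa/(qM_r^2)$. Replacing $t_*$ by $t_{r,j}$ increases the first sum in \eqref{eq.J} by at most $\kappa$, and does not increase the second. Lemmas \ref{lem.greedy}(ii) and \ref{lem.gap} now give
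\[
\delta_f(\B)\ge J(\B,t_{r,j}\bm{w})-\kappa-2\ge J(\B,t_{r,j}\bm{w})-2\kappa.
\]

Combining the two cases, every $\B$ satisfies
\[
e^{-\delta_f(\B)/\kappa}\le e^{-J(\B,\bm{w}^0)/\kappa}+e^2\sum_{r:M_r>0}\ \sum_{j=1}^{3q^2}e^{-J(\B,\,t_{r,j}\bm{w}^r(\B))/\kappa}.
\]
Multiply by $e^{J(\B,\bm{w}^Q(\B))/\kappa}$ and average over $Q$. By Lemma \ref{lem.causal}, the result is at most $1+3e^2q^3\le27q^3$. This is \eqref{eq.kraft}. Finally, \eqref{eq.entropy} follows from Jensen's inequality, because the term of block $b$ in $J(\B,\bm{w}^Q(\B))$ has conditional mean $H_{k_b}(\pi_b)$ given $\B\cap[b-1]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main} and Corollary \ref{cor.models}}
\begin{proof}
Here $Q(\B)>0$ and $\bm{w}^Q(\B)=\bm{w}'$ for every $\B$. For $\B\sim P$, define
\[
Y:=\frac{Q(\B)}{P(\B)}\exp\Big(\frac{J(\B,\bm{w}')-\delta_f(\B)}{\kappa}\Big).
\]
Proposition \ref{prop.kraft} gives $\E_PY\le(3q)^3$. By Jensen's inequality, $\E_P\log Y\le3\log(3q)$, that is,
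\begin{equation}\label{eq.strong}
\E_PJ(\B,\bm{w}')\le\mbar_P(f)+\kappa\KL(P\|Q)+3\kappa\log(3q).
\end{equation}
By Markov's inequality, $Y\le(3q)^3/\varepsilon$ with probability at least $1-\varepsilon$. Together with \eqref{eq.upper}, these two statements give \eqref{eq.main} and \eqref{eq.tail}.

In either model of the corollary, $\E_PJ(\B,\bm{w}')$ takes the same value for all $P\in\mathcal{F}$, and $P_{\bm{p}}\in\mathcal{F}$. So $\sup_{P\in\mathcal{F}}\mbar_P(\bm{w}')\le\E_{P_{\bm{p}}}J(\B,\bm{w}')$. It remains to apply \eqref{eq.strong} with $P=P_{\bm{p}}$, for which $\KL(P\|Q)=\sum_bd(p_b\|p_b')$.
\end{proof}

\subsection{Proof of Theorems \ref{thm.sharp} and \ref{thm.learn}}
Both lower bounds use the curvature of $H$. Let $p\in(0,1)$ and $w=h(p)$. The terms containing $h'$ cancel in $H'$ by \eqref{eq.h}, so $H'(p)=k+w^2-\phi(w)$ and $H''(p)=2(w+G)h'(p)$. Since $w+G=w/(1-p)$ by \eqref{eq.h} and $2wh'(p)=-c(w)/p$ by \eqref{eq.deriv},
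\begin{equation}\label{eq.curv}
H''(p)=-\frac{c(h(p))}{p(1-p)}.
\end{equation}
For blocks of size $k$, $\bm{p}\in(0,1)^q$ and any regularizer $f$, \eqref{eq.upper} and \eqref{eq.entropy} give
\begin{equation}\label{eq.sandwich}
\mbar_{P_{\bm{p}}}(h(\bm{p}))\le\sum_{b=1}^qH(p_b)\le\mbar_{P_{\bm{p}}}(f)+3\kappa_k\log(3q),
\end{equation}
where $h$ is applied to each entry.

\begin{proof}[Proof of Theorem \ref{thm.sharp}]
Choose $p_0\in(0,1)$ with $c_0:=c(h(p_0))>\kappa'$. By \eqref{eq.curv} and Taylor's formula,
\[
\gamma:=H(p_0)-\frac12\sum_{\pm}\Big(H(p_0\pm\varepsilon)+\kappa'd(p_0\pm\varepsilon\|p_0)\Big)=\frac{(c_0-\kappa')\,\varepsilon^2}{2p_0(1-p_0)}+o(\varepsilon^2).
\]
Fix $\varepsilon>0$ so small that $\gamma>0$ and $p_0\pm\varepsilon\in(0,1)$. Draw the $p_b$ independently and uniformly from $\{p_0-\varepsilon,p_0+\varepsilon\}$. The average of the laws $P_{\bm{p}}$ is $Q$, and $\mbar_P(f_0)$ is linear in $P$. So \eqref{eq.sandwich} gives
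\[
\E\,\mbar_{P_{\bm{p}}}(f_0)=\mbar_Q(f_0)\ge qH(p_0)-3\kappa_k\log(3q).
\]
On the other hand, again by \eqref{eq.sandwich},
\[
\E\big[\mbar_{P_{\bm{p}}}(h(\bm{p}))+\kappa'\KL(P_{\bm{p}}\|Q)\big]\le q\,(H(p_0)-\gamma).
\]
Hence some realization of $\bm{p}$ satisfies the claim, with $P=P_{\bm{p}}$ and $\bm{w}=h(\bm{p})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.learn}]
\textit{Upper bounds.} Apply Theorem \ref{thm.main} conditionally on the data. For any estimates $p_b'\in(0,1)$, the expected loss of the weights $h_{k_b}(p_b')$ is at most
\begin{equation}\label{eq.plugin}
\kappa\sum_{b=1}^q\E\,d(p_b\|p_b')+3\kappa\log(3q).
\end{equation}
Let $X$ be binomial with parameters $N$ and $p$. Then $\E[p/(X+1)]=(1-(1-p)^{N+1})/(N+1)\le1/(N+1)$, and likewise $\E[(1-p)/(N-X+1)]\le1/(N+1)$. For the estimate \eqref{eq.addone}, Jensen's inequality therefore gives the known bound (see \cite{bfss})
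\[
\E\,d(p\|p')\le\log\frac{N+2}{N+1}\le\frac1{N+1}.
\]
This proves \eqref{eq.learnfinite}. Braess and Sauer \cite{braess} constructed estimates $p'=p'_N(X)\in(0,1)$ with
\[
\sup_{p\in[0,1]}\E\,d(p\|p')=\frac{1+o(1)}{2N}\qquad(N\to\infty).
\]
Inserting them in \eqref{eq.plugin} proves the upper bound in \eqref{eq.learn}, since $\log(3q)=o(q/N)$.

\textit{Lower bound.} Fix a compact interval $\mathcal{I}\subset(0,1)$ of positive length. Choose a smooth density on $\mathcal{I}$ that vanishes at the endpoints and has finite Fisher information $I_0$, and draw the $p_b$ independently from it. Given the $N$ supports, the $p_b$ remain independent. Let $\hat p_b\in\mathcal{I}$ be their posterior means, so that $\hat p_b$ is a function of $X_b$. The posterior average of the laws $P_{\bm{p}}$ is then $P_{\hat{\bm{p}}}$. For any learning rule, \eqref{eq.sandwich} gives
\[
\E\big[\mbar_{P_{\bm{p}}}(\hat f)\mid\text{data}\big]=\mbar_{P_{\hat{\bm{p}}}}(\hat f)\ge\sum_{b=1}^qH(\hat p_b)-3\kappa_k\log(3q),
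\]
while $\inf_f\mbar_{P_{\bm{p}}}(f)\le\sum_bH(p_b)$. Consequently,
\[
R_{N,q}\ge q\,\E\big[H(\hat p_1)-H(p_1)\big]-3\kappa_k\log(3q).
\]
Expand $H(p_1)$ around $\hat p_1$. The linear term has mean zero, so
\[
\E\big[H(\hat p_1)-H(p_1)\big]\ge\tfrac12\min_{\mathcal{I}}|H''|\;\E(\hat p_1-p_1)^2.
\]
The van Trees inequality \cite{gill} for the binomial model states that
\[
\E(\hat p_1-p_1)^2\ge\Big(N\,\E\frac{1}{p_1(1-p_1)}+I_0\Big)^{-1}.
\]
It follows that
\[
\liminf\frac{N}{q}R_{N,q}\ge\frac12\min_{p\in\mathcal{I}}|H''(p)|\cdot\min_{p\in\mathcal{I}}p(1-p).
\]
As $\mathcal{I}$ shrinks to a point $p_0$, the right side tends to $c(h(p_0))/2$ by \eqref{eq.curv}. The supremum of this quantity over $p_0\in(0,1)$ is $\kappa_k/2$.
\end{proof}

\end{document}
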